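# Fisher Contraction of Reverse Diffusions Does Not Survive Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Jiang and Wang showed that exact reverse diffusions contract the relative Fisher divergence at dimension-free rates. For the discretized critically damped sampler they proved a dimension-free averaged bound, under an additional Hessian assumption on the numerical reference law. We determine how these guarantees scale with the dimension $d$ without that assumption. Fix any small step size, and let the scores be exact and Lipschitz. Relative to the initial KL-plus-Fisher error, the worst-case Fisher divergence between two runs of the sampler is $\Theta(d)$ at the last iterate, in both the overdamped and the critically damped model. In the critically damped model its worst-case time average is $\Theta(d^{2/3})$. Relative to the initial Fisher error alone, the last iterate can be amplified by $e^{\Omega(d)}$. The examples use the bias of the integrator to switch off the exact score, after which a Poisson field of modes floods the background in a variance window of length $1/d$.

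## 1 Introduction

A diffusion sampler is never started from exactly the right law, so one would like its dynamics to repair the mismatch. Chen, Jiang and Wang (2026), henceforth CJW, measure the repair by the relative Fisher divergence
$$\mathcal F(p\,\|\,q)=\mathbb E_p\Big|\nabla\log\frac pq\Big|^2 .$$
They show that the exact reverse SDE contracts it exponentially, whatever the data.

To carry this to the critically damped integrator, CJW compare the sampler with its *twin*, which runs the same numerical kernels from the correct initial law. Their Theorem 5.5 bounds the time-averaged Fisher divergence between the two chains by a multiple of the initial KL error $H_0$ and Fisher error $F_0$. Neither the constant nor the step size involves the dimension. The theorem does assume a bounded mixed Hessian for the log-density of the twin, which CJW regard as an artifact of their approach.

We show that a dimension-free theorem is false without this assumption, and we find the exact order in $d$ of the loss. Table 1 summarizes the results.

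| Worst-case ratio | Exact reverse SDE (CJW) | Integrator, fixed step size |
|---|---|---|
| final Fisher divergence over $F_0$, both models | $O(e^{-T})$ | at least $e^{\Omega(d)}$ |
| final Fisher divergence over $H_0+F_0$, both models | $O(e^{-T})$ | $\Theta(d)$ |
| time average over $H_0+F_0$, overdamped | at most $1/T$ | at most $1/T$ |
| time average over $H_0+F_0$, critically damped | $O(1/T)$ | $\Theta(d^{2/3})$ |

*Table 1: Amplification of initialization error over the horizon $T$, with exact Lipschitz scores.*

**Why does a small step size not help?** Exact contraction rests on a cancellation: the score in the drift is the score of the reference law. The integrator changes the variance of each coordinate slightly. In high dimension this moves the twin off the shell that carries the data. The exact score on the new shell can be unrelated to the law that arrives there, and the cancellation is lost.

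### 1.1 Related work

**Fisher divergence against a moving reference.** Balasubramanian et al. (2022) proposed Fisher divergence as a stationarity criterion. Wibisono (2025) studied it along Fokker–Planck channels and showed that it can increase under the heat flow. Chewi and Wibisono (2026, Lemma 1) bound it by a dimension-free multiple of the KL drop, both for an exact reverse Gaussian step and for a short forward step from a log-smooth reference. Chewi, Eichinger and Pooladian (2026) compare it with the initial Wasserstein distance. These results concern exact channels. The only bound we know for a diffusion sampler and its twin is that of CJW.

**Hypocoercivity.** Against a fixed equilibrium with bounded Hessian, velocity dissipation controls the full Fisher divergence (Villani, 2009; Ma et al., 2021). Our exponent $2/3$ measures the failure of this principle for a numerical reference law.

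**Ideas behind the construction.** Chen, Cheng, Niles-Weed and Weare (2024) observed that a small bias per coordinate moves a collective variable by order $\sqrt d$. Cao et al. (2026) hide the errors of an *inexact* score off the typical shell. Anantharam and Baccelli (2016) study the coverage threshold of high-dimensional Poisson Boolean models. We prove the threshold we need by a differential inequality of the kind used by Friedgut and Kalai (1996). One input is a robust form of the uncertainty principle for compactly supported covariances (Ehm, Gneiting and Richards, 2004).

### 1.2 Contributions and paper organization

**Lower bounds.** For every small step size $h$ and large $d$, we construct data with $9$-Lipschitz scores for which the last iterate amplifies the initial error by order $h^4d$. For the critically damped time average we obtain order $(h^4d)^{2/3}$ (Theorem 4.1). Both worst-case ratios already diverge when $h\gg\sqrt{(\log d)/d}$ (Theorem 4.3).

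**Matching upper bounds.** With no assumption on the twin, the ratios are $O(d)$ and $O(d^{2/3})$ at each fixed small step size (Theorem 5.1).

**Organization.** Section 2 defines the samplers. Section 3 gives an example for the heat equation, and Section 4 embeds it in the samplers. Section 5 contains the upper bounds. Appendices A–C prove the results of Sections 3–5.

## 2 Setting: two integrators and their twins

**The two models.** The state space is $E^d$, and matrices on $E$ act on each of the $d$ factors. The *overdamped* model has $E=\mathbb R$ and $A=1$. The *critically damped* model has $E=\mathbb R^2$, with position first and velocity second, and $A=\left(\begin{smallmatrix}0&-1\\1&2\end{smallmatrix}\right)$. With $D=A+A^\top$ and a Brownian motion $\beta$, the forward process is
$$\mathrm dZ_s=-AZ_s\,\mathrm ds+D^{1/2}\,\mathrm d\beta_s,\qquad Z_0\sim\rho_0 .$$
Its marginals are $\rho_s$, and the exact reverse marginals are $q_t=\rho_{T-t}$. Set
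$$G_s=\int_0^se^{-rA}De^{-rA^\top}\mathrm dr=I-e^{-sA}e^{-sA^\top},\qquad Q_s=e^{sA}e^{sA^\top}-I .$$

**The integrator.** Let $h=T/N$ and $t_i=ih$. As in CJW (Section 5.1), a step of the frozen-score exponential integrator is a kick $\Psi_i$ followed by the score-free flow $\mathcal R_h$, where
$$\Psi_i(z)=z+B\nabla\log q_{t_i}(z),\qquad B=\int_0^he^{-rA}D\,\mathrm dr,\qquad \mathcal R_\tau\mu=(e^{\tau A})_\#\big(\mu*N(0,G_\tau)\big).$$
The sampler starts from $\hat p_0$, and
$$\hat p_{i,\tau}=\mathcal R_\tau\big((\Psi_i)_\#\hat p_i\big),\qquad \hat p_{i+1}=\hat p_{i,h}.$$
The twin $\hat q$ is defined in the same way from $\hat q_0=q_0$.

### 2.1 Divergences and worst-case ratios

Write $H_0=\mathrm{KL}(\hat p_0\|q_0)$, $F_0=\mathcal F(\hat p_0\|q_0)$ and
$$F_N=\mathcal F(\hat p_N\|\hat q_N),\qquad \bar F=\frac1T\sum_{i=0}^{N-1}\int_0^h\mathcal F(\hat p_{i,\tau}\|\hat q_{i,\tau})\,\mathrm d\tau .$$

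**Assumption 2.1 (Lipschitz scores).** The density $\rho_0$ is positive and $C^2$, and $\|\nabla^2\log q_t\|_{\rm op}\le L$ everywhere, for all $t\in[0,T]$.

Let $\mathcal K_{\rm last}$ and $\mathcal K_{\rm avg}$ be the suprema of $F_N/(H_0+F_0)$ and $\bar F/(H_0+F_0)$. The suprema run over data satisfying Assumption 2.1 and smooth positive $\hat p_0$ with $0<H_0+F_0<\infty$. They depend on $d,h,L,T$.

For the exact flows, CJW (Theorems 3.2 and 3.4) give $\mathcal F(p_t\|q_t)\le 7e^{-t}F_0$ in both models. For the overdamped integrator, entropy dissipation gives $\bar F\le H_0/T$.

For the critically damped integrator, let $\Lambda\ge1$ bound both $\|\nabla_z\nabla_v\log q_{t_i}\|_{\rm op}$ and $\|\nabla_z\nabla_v\log\hat q_{i,\tau}\|_{\rm op}$, where $\nabla_v$ is the velocity gradient. The second bound is Assumption 5.2 of CJW. Their Theorem 5.5 states that, with a universal constant $C$,
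$$h\le(64\Lambda^2)^{-1}\quad\Longrightarrow\quad \bar F\le C\,\frac{\Lambda^2H_0+F_0}{T}. \tag{2.1}$$

## 3 Abrupt loss of information under the heat flow

We need a density that stays log-smooth under one unit of Gaussian smoothing, but whose modes suddenly flood its background at the end of a second unit. A small kick is allowed between the two units.

Let $\gamma_\sigma$ be the density of $N(0,\sigma I)$, and let $\langle\cdot\rangle$ denote the average over a period. For a periodic function $W$ on $\mathbb R^k$ and a real number $b$, define
$$\pi=e^W*\gamma_1,\qquad \psi=\mathrm{id}+b\nabla\log\pi,\qquad u_\sigma=(\psi_\#\pi)*\gamma_\sigma,\qquad v_\sigma=(\psi_\#1)*\gamma_\sigma .$$
Here $1$ stands for Lebesgue measure. Put
$$J_0=\Big\langle\frac{|\nabla\pi|^2}{\pi^3}\Big\rangle,\qquad J(\sigma)=\Big\langle\frac{|\nabla v_\sigma-v_\sigma\nabla\log u_\sigma|^2}{u_\sigma+v_\sigma}\Big\rangle .$$
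Thus $J(\sigma)$ is the Fisher divergence per unit volume of $u_\sigma+v_\sigma$ from $u_\sigma$. The number $J_0$ bounds the same quantity for $\pi+1$ and $\pi$.

**Proposition 3.1 (Collapse in a window of length $1/k$).** *There are universal $c,C>0$ such that the following holds for $k\ge C$ and $|b|\le1/100$. Each of the inequalities*
$$\text{(a)}\quad J(1)\ge ck+e^{ck}J_0,\qquad\qquad \text{(b)}\quad\int_{1-C/k}^1J(\sigma)\,\mathrm d\sigma\ge c\,(1+J_0)$$
*holds for some smooth periodic $W$ satisfying*
$$0\le W\le Ck,\qquad|\nabla W|\le C\sqrt k,\qquad-6I\preceq\nabla^2W\preceq\tfrac67I . \tag{3.1}$$
*Moreover, for $\sigma\in[\frac12,1]$ and $f\in\{u_\sigma,v_\sigma\}$,*
$$e^{-Ck}\le f\le e^{Ck},\qquad|\nabla\log f|^2+|\Delta f|/f\le Ck,\qquad J(\sigma)\le Ck. \tag{3.2}$$

**Remark 3.2 (The two units of variance).** The forward process will supply the first unit. Because $6/7<1$, the data scores remain Lipschitz throughout it. The noise of the sampler will supply the second unit. The exact reverse SDE would use the score to undo the smoothing, but the twin will see almost no score after its first step.

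## 4 Lower bounds for the discretized reverse diffusions

**Theorem 4.1 (Amplification at every small step size).** *Let $T\ge1$. There are $c,h_0>0$, depending only on $T$, such that the following holds whenever $h\le h_0$, $d\ge c^{-1}h^{-4}\log(1/h)$ and $0<\varepsilon\le1$.*

*(a) In either model there are smooth sub-Gaussian data satisfying Assumption 2.1 with $L=9$, and a smooth initialization with $|\hat p_0/q_0-1|\le\varepsilon$ and $0<H_0+F_0\le\varepsilon$, such that*
$$F_N\ \ge\ c\,h^4d\,H_0+e^{ch^4d}F_0 .$$

*(b) In the critically damped model there are data and an initialization with the same properties such that*
$$\bar F\ \ge\ c\,(h^4d)^{2/3}(H_0+F_0).$$

For small $h$, the examples in (b) meet every hypothesis of (2.1) with $\Lambda=9$, except the one on the twin. So that hypothesis cannot be dropped, and it does not follow from the others.

The initial errors in these examples are tiny, but the effect is not limited to tiny errors. All the divergences add over independent copies, and products preserve Assumption 2.1. Taking enough copies to make $H_0+F_0\in[\varepsilon/2,\varepsilon]$ gives the following.

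**Corollary 4.2.** *Fix $T\ge1$, $h\le h_0$ and $\varepsilon\in(0,1]$. In some dimension there is an example with $L=9$, $H_0+F_0\le\varepsilon$ and $F_N\ge1/\varepsilon$. In the critically damped model the same holds for $\bar F$.*

The failure begins well before $d$ reaches $h^{-4}$.

**Theorem 4.3 (Vanishing step sizes).** *Fix $T\ge1$ and $L\ge9$. Suppose $h\to0$, $d\to\infty$ and $dh^2/\log d\to\infty$. Then $\mathcal K_{\rm last}\to\infty$ in both models, and $\mathcal K_{\rm avg}\to\infty$ in the critically damped model.*

**Remark 4.4 (Origin of the exponent $2/3$).** We place Proposition 3.1 in $k\asymp h^4d$ position coordinates. Noise injected into the velocity during the last $\delta$ units of time gives the position a variance of order $\delta^3$. A variance window of length $1/k$ therefore lasts for time $k^{-1/3}$. The Fisher divergence is amplified by order $k$ in this window, which gives $k^{2/3}$.

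## 5 Matching upper bounds without a reference Hessian

**Theorem 5.1 (Stationarity under Lipschitz scores alone).** *Suppose Assumption 2.1 holds and $h\le h_0(L,T)$. There is a constant $C_h$, depending only on $h,L,T$, such that in both models*
$$\sup_{i,\tau}\mathcal F(\hat p_{i,\tau}\|\hat q_{i,\tau})\le C_h\,(dH_0+F_0),\qquad \bar F\le C_h\,(d^{2/3}H_0+F_0).$$

Theorems 4.1 and 5.1 together give the orders in Table 1.

**Corollary 5.2 (Sharp dimension dependence).** *Fix $T\ge1$, $L\ge9$ and a sufficiently small $h$. As $d\to\infty$, $\mathcal K_{\rm last}=\Theta(d)$ in both models, and $\mathcal K_{\rm avg}=\Theta(d^{2/3})$ in the critically damped model.*

**Remark 5.3 (What replaces the Hessian assumption).** Exactness of the scores forces the score of the twin to be at most $C_h(\sqrt d+|\nabla\log q_{t_i}|)$. Where the exact score is $O(\sqrt d)$, this bounds the Fisher divergence by $d+\delta^{-3}$ times the KL lost over the preceding time $\delta$. A Hardy inequality controls the remaining region. The best choice is $\delta\asymp d^{-1/3}$, the time scale of Remark 4.4.

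## 6 Conclusion

The exact reverse SDE forgets its initialization in the first-order sense for all data. Its integrator does not, even with exact Lipschitz scores and an arbitrarily small fixed step. The overdamped time average survives because it is an entropy identity. The last iterate loses a factor $d$, and the critically damped average loses a factor $d^{2/3}$.

Our bounds match in $d$ but not in $h$. The examples lie in the regime $dh^2\gg1$, and we do not decide whether $h\lesssim d^{-1/2}$ restores dimension-free bounds. They also use a designed initialization and, in the kinetic model, data whose velocity marginal is not standard Gaussian. The theorems of CJW allow both. Finally, Theorem 5.1 assumes that the full score is Lipschitz, while CJW ask this only of the velocity score.

## Standing conventions for the appendices

*Notation.* The constants $c,C>0$ vary between occurrences. They are universal in Appendix A, depend on $T$ in Appendix B, and depend on $L,T$ in Appendix C. The letter $\zeta$ denotes a standard Gaussian vector, and $\mathbb B(x,r)$ a ball.

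*Covariance bounds.* Suppose a density $e^{-U}$ has $\nabla^2U\succeq P_1\succ0$, in the sense of convexity. The Brascamp–Lieb inequality gives $\operatorname{Var}f\le\mathbb E[\nabla f^\top P_1^{-1}\nabla f]$, and so $\operatorname{Cov}\preceq P_1^{-1}$. If $\nabla^2U\preceq P_2$, the Cramér–Rao inequality gives $\operatorname{Cov}\succeq P_2^{-1}$. We use these with the identity
$$\nabla^2\log\big(\mu*N(0,Q)\big)(x)=Q^{-1}\operatorname{Cov}(Y\mid x)\,Q^{-1}-Q^{-1}, \tag{S1}$$
where $Y$ has the posterior law proportional to $\mu(y)e^{-(x-y)^\top Q^{-1}(x-y)/2}$.

*Step matrices.* We have $\|e^{-sA}\|\le1$, $\|B\|\le4h$, and $c\tau^3I\preceq G_\tau\preceq4\tau I$ for $\tau\le1$. Write $\langle x,y\rangle_G=x^\top G_h^{-1}y$, with norm $|\cdot|_G$. Cauchy–Schwarz gives $|\int_0^he^{-rA}D^{1/2}\eta_r\,\mathrm dr|_G^2\le\int_0^h|\eta_r|^2\mathrm dr$. Taking $\eta_r=D^{1/2}x$ and $\eta_r=D^{1/2}(I-e^{-rA^\top})x$ yields
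$$|Bx|_G\le2\sqrt h\,|x|,\qquad|(B-G_h)x|_G\le Ch^{3/2}|x| . \tag{S2}$$

## A Proofs for Section 3: the Poisson construction

Let $r=K\sqrt k$, where $K$ is a large universal constant and $k$ is large in terms of $K$. Take a Poisson process of intensity $\lambda$ on the torus $\mathbb R^k/k\mathbb Z^k$, and let $\Pi$ be its periodic lift. We allow $0\le\lambda\le\lambda_*$, where $\lambda_*\operatorname{vol}\mathbb B(0,1.2r)=2$. Define
$$\Omega=\{x:\operatorname{dist}(x,\Pi)\ge r\},\qquad V(x)=\tfrac38\min\{r,\operatorname{dist}(x,\Omega)\}^2,\qquad W=\log(e^V*\gamma_{1/6}).$$

The function $V$ is $r$-Lipschitz and takes values in $[0,3r^2/8]$. Also, $V-\frac38|x|^2$ is concave, being an infimum of concave functions. By (S1),
$$-\sigma^{-1}I\preceq\nabla^2\log(e^V*\gamma_\sigma)\preceq(\tfrac43-\sigma)^{-1}I\qquad(0<\sigma<\tfrac43).$$
This proves (3.1). Since $\pi=e^V*\gamma_{7/6}$, it also gives
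$$\pi\ge1,\qquad|\nabla\log\pi|\le r,\qquad|\psi(x)-x|\le0.01r,\qquad\|\nabla\psi-I\|\le0.06 .$$

Thus $\psi$ is a diffeomorphism, and the densities $\psi_\#\pi$ and $\psi_\#1$ lie in $[e^{-k},e^{r^2}]$. The second is at most $e^k$. For either density and $\sigma\in[\frac12,1]$, the posterior therefore satisfies
$$\mathbb E[e^{|x-Y|^2/4}\mid x]\le e^{r^2+k}2^{k/2}.$$
By Jensen's inequality $\mathbb E[|x-Y|^2\mid x]\le Ck$, which gives the pointwise bounds in (3.2). The integrand of $J$ is then at most $Ckv_\sigma$, and $\langle v_\sigma\rangle=1$. This completes (3.2).

### A.1 Clear points, covered points and locality

Call $x$ *clear* if $\operatorname{dist}(x,\Pi)\ge1.15r$. A fixed point fails to be clear with probability at most $2(1.15/1.2)^k\le e^{-ck}$.

**Lemma A.1.** *The following hold uniformly for $\sigma\in[\frac12,1]$.*

1. *At a clear point, $|\nabla\pi|+|v_\sigma-1|+|\nabla v_\sigma|\le Ce^{-k}$ and $\Delta u_\sigma\ge k(u_\sigma-1)-Ce^{-k}$.*
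2. *If $\operatorname{dist}(x,\Pi)\le1.2r$, then $u_1(x)\ge e^k$.*
3. *If two configurations agree in $\mathbb B(x,30r)$, their values of $u_\sigma(x)$ differ by at most $Ce^{-k}$.*

*Proof.* (1) Suppose $\operatorname{dist}(y,\Pi)\ge1.05r$. Then $\mathbb B(y,r/20)\subset\Omega$, so
$$0\le V(z)\le\tfrac38|z-y|^2\,\mathbf 1\{|z-y|>r/20\}.$$
The kernel $\gamma_{7/6}$ has exponent $-\frac37|z-y|^2$, and $\frac37>\frac38$. For large $K$, Gaussian tail bounds show that $\pi-1$ and its first two derivatives are $O(e^{-2k})$ at $y$.

If $x$ is clear, both $\psi_\#\pi$ and $\psi_\#1$ therefore equal $1+O(ke^{-2k})$ on $\mathbb B(x,r/20)$. Split each convolution into the integrals over this ball and its complement. Up to errors $O(e^{-3k/2})$, the inner part has value $1$, gradient $0$ and Laplacian $0$ at $x$.

For $v_\sigma$, the outer part and its gradient are $O(e^{-k})$, because $\psi_\#1\le e^k$. For the outer part of $u_\sigma$, use
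$$\Delta\gamma_\sigma(z)=\big(|z|^2/\sigma^2-k/\sigma\big)\gamma_\sigma(z)\ge k\gamma_\sigma(z)\qquad(|z|\ge r/20).$$

(2) Take $z\in\Pi$ with $|x-z|\le1.2r$. In
$$u_1(x)=\iint e^{V(w)}\gamma_{7/6}(y-w)\,\gamma_1(x-\psi(y))\,\mathrm dw\,\mathrm dy,$$
restrict $w$ and $y$ to the unit cubes centered at $z$ and $z+\frac7{13}(x-z)$. There $V(w)\ge\frac38(0.99r)^2$, $|y-w|\le0.67r$ and $|x-\psi(y)|\le0.58r$. Hence
$$\log u_1(x)\ge\big(\tfrac38\,0.99^2-\tfrac37\,0.67^2-\tfrac12\,0.58^2\big)r^2-2k\ge0.006r^2-2k\ge k .$$

(3) The value $V(z)$ depends only on $\Pi\cap\mathbb B(z,2r)$. So the two functions $V$ agree on $\mathbb B(x,28r)$. By Gaussian tail bounds, the two versions of $\pi$, $\nabla\pi$ and $\psi$ differ by at most $e^{-10r^2}$ on $\mathbb B(x,10r)$.

Now write $u_\sigma(x)=\int\pi(y)\gamma_\sigma(x-\psi(y))\,\mathrm dy$. The complement of $\mathbb B(x,10r)$ contributes $O(e^{-k})$. The volume of the ball and the function $\pi$ are both at most $e^{r^2}$, and $\gamma_\sigma$ is bounded by $1$ and $1$-Lipschitz. So the two integrals over the ball also differ by $O(e^{-k})$. ∎

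### A.2 A sharp-threshold inequality

Set $X_\sigma=2/(1+u_\sigma)$ and $m(\sigma)=\mathbb EX_\sigma(0)$. The field $X_\sigma$ is stationary, so expectations at a point equal expectations of period averages. From $\partial_\sigma u=\frac12\Delta u$ and integration by parts,
$$-m'(\sigma)=\mathbb E\frac{\Delta u}{(1+u)^2}=2\,\mathbb E\frac{|\nabla u|^2}{(1+u)^3}. \tag{A.1}$$

**Lemma A.2.** *For $\sigma\in[\frac12,1]$, we have $-m'\ge ck\,m(1-m)-e^{-ck}$.*

*Proof.* In the first expression of (A.1), use Lemma A.1(1) at clear points and (3.2) elsewhere. Since $X(1-X)=2(u-1)/(1+u)^2$,
$$-m'\ge\tfrac k2\,\mathbb E[X(1-X)]-e^{-ck}. \tag{A.2}$$

The second expression gives $-m'\ge\frac12\mathbb E|\nabla X|^2$. Write the covariance function as
$$R(z)=\operatorname{Cov}(X(0),X(z))=\int e^{\mathrm i\xi\cdot z}\,\nu(\mathrm d\xi).$$
The positive measure $\nu$ has mass $\operatorname{Var}X$ and second moment $\mathbb E|\nabla X|^2$. By Lemma A.1(3) and Poisson independence, $|R(z)|\le Ce^{-k}$ whenever $60r<|z|<k/2$.

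Choose a universal $t$ so large that $\mathbb P(\sqrt t|\zeta|\le60r)\le e^{-k}$. For large $k$, also $\mathbb P(\sqrt t|\zeta|\ge k/2)\le e^{-k}$. Then
$$\int e^{-t|\xi|^2/2}\,\nu(\mathrm d\xi)=\mathbb ER(\sqrt t\,\zeta)\le Ce^{-k}.$$
Hence $\nu\{|\xi|^2\le k/t\}\le Ce^{-k/2}$, and so
$$-m'\ge\tfrac k{2t}\operatorname{Var}X-e^{-ck}. \tag{A.3}$$
Combine (A.2) and (A.3), using $\mathbb E[X(1-X)]+\operatorname{Var}X=m(1-m)$. ∎

### A.3 Proof of Proposition 3.1

The number $m(1)$ is continuous in $\lambda$, as the mean of a bounded functional of a finite Poisson process. It equals $1$ at $\lambda=0$. By Lemma A.1(2), it is at most $2e^{-2}+2e^{-k}<\frac12$ at $\lambda=\lambda_*$. Choose $\lambda$ with $m(1)=\frac12$.

Lemma A.2 gives $-m'\ge ck$ as long as $m\in[\frac12,\frac34]$. Since $m$ is nonincreasing,
$$-m'(1)\ge ck,\qquad m(1-C/k)-m(1)\ge\tfrac14 .$$
At clear points, the integrand of $J$ is at least $c|\nabla u|^2/(1+u)^3-Ce^{-k}$. The other points contribute at most $Cke^{-ck}$ to (A.1). Thus $\mathbb EJ(\sigma)\ge-cm'(\sigma)-e^{-ck}$, and
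$$\mathbb EJ(1)\ge ck,\qquad\mathbb E\int_{1-C/k}^1J(\sigma)\,\mathrm d\sigma\ge c .$$
Lemma A.1(1) and $|\nabla\log\pi|\le r$ give $\mathbb EJ_0\le e^{-ck}$. After decreasing $c$, the left side minus the right side has positive expectation in each of (a) and (b). So each holds for some realization. ∎

## B Proofs for Section 4: embedding in the samplers

### B.1 The data and the initialization

Split $d=n+k$ and write $z=(y,w)\in E^n\times E^k$. The block $y$ will act as a switch, and $w$ will carry the function $W$. Let $e_1$ be the first basis vector of $E$. Put
$$\kappa(s)=e_1^\top Q_se_1=\begin{cases}e^{2s}-1&\text{(overdamped)},\\[2pt] 4\int_0^sr^2e^{2r}\,\mathrm dr&\text{(critically damped)}.\end{cases}$$
In both models $\kappa:=\kappa(T)\ge\kappa(1)=e^2-1$. Define
$$a_t=\kappa^{-1/2}e^{(T-t)A^\top}e_1,\qquad\ell_t(w)=(a_t\cdot w_j)_{j\le k},\qquad\sigma(t)=1-\kappa(T-t)/\kappa .$$
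Then
$$\ell_0(e^{-tA}w)=\ell_t(w),\qquad a_0^\top G_ta_0=\sigma(t),\qquad\kappa^{-1}\le|a_t|^2\le1+\kappa^{-1}. \tag{B.1}$$

Let $\Gamma(y)=\frac1n\sum_jy_jy_j^\top$. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. For $\varrho\in(0,1]$, set $\chi(y)=\vartheta(\|\Gamma(y)-I\|_{\rm F}^2/\varrho^2)$.

Let $g_0=N(0,I)\otimes N(0,S^2I)$, with forward marginals $g_s$. The width $S\ge1$ is chosen last, and $o_S(1)$ refers to $S\to\infty$ with all else fixed. With $W$ from Proposition 3.1, the data law is
$$\rho_0(y,w)=\mathcal Z^{-1}g_0(y,w)\exp\big\{\chi(y)\,W(\ell_T(w))\big\}.$$
It is smooth and bounded by a multiple of a Gaussian density.

**Lemma B.1.** *If $n\varrho^2\ge Ck$, then Assumption 2.1 holds with $L=9$.*

*Proof.* We have $|\nabla\chi|^2+\|\nabla^2\chi\|\le C/(n\varrho^2)$. By (3.1), the terms in the Hessian of $(y,\ell)\mapsto\chi(y)W(\ell)$ that differentiate $\chi$ have total norm at most $1/56$. Since $\frac67+\frac1{56}=\frac78$, every direction $\theta=(\theta_y,\theta_w)$ satisfies
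$$-2|\theta|^2\le\theta^\top(\nabla^2\log\rho_0)\,\theta\le\tfrac78|\ell_T(\theta_w)|^2 .$$
For $s>0$ we have $\rho_s(z)\propto(\rho_0*N(0,Q_s))(e^{sA}z)$ and $a_T^\top Q_sa_T\le1$. The covariance bounds and (S1) give
$$-\theta^\top e^{sA^\top}(Q_s+\tfrac12I)^{-1}e^{sA}\theta\ \le\ \theta^\top(\nabla^2\log\rho_s)\,\theta\ \le\ \frac{7/8}{1-7/8}\,|\ell_{T-s}(\theta_w)|^2 .$$
The left side is at least $-2|\theta|^2$, because $Q_s+\frac12I\succeq\frac12e^{sA}e^{sA^\top}$. The right side is at most $9|\theta|^2$ by (B.1). ∎

We assume $n\varrho^2\ge Ck$ from now on. By Bayes' rule,
$$\rho_s=\mathcal Z^{-1}g_s\Phi_s,\qquad\Phi_s(z)=\mathbb E\big[e^{\chi(y')W(\ell_T(w'))}\mid z\big]\in[1,e^{Ck}].$$
Here $(y',w')$ is the starting point of the forward process begun from $g_0$, conditioned on its value $z$ at time $s$. Its two blocks are independent, with
$$y'\sim N\big(e^{-sA^\top}y,\ I-e^{-sA^\top}e^{-sA}\big),\qquad w'\sim N\big((e^{sA}+O(S^{-2}))w,\ Q_s+O(S^{-2})\big). \tag{B.2}$$
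Differentiating under the expectation shows that the exact score is
$$\nabla\log\rho_s=(-y,0)+\nabla\log\Phi_s+O(|w|/S^2),\qquad|\nabla\log\Phi_s|\le C\sqrt k . \tag{B.3}$$

The wrong initialization slightly overweights the Gaussian background:
$$\hat p_0=\frac{g_T(\Phi_T+\varepsilon)}{\mathcal Z+\varepsilon},\qquad\alpha:=\frac{\varepsilon^2}{\mathcal Z+\varepsilon}.$$
Since $\Phi_T\ge1$ and $\mathcal Z\ge1$, we have $|\hat p_0/q_0-1|\le\varepsilon$. Bounding KL by $\chi^2$, and computing $F_0$ directly, gives
$$H_0\le\alpha,\qquad F_0\le\alpha\int g_T\frac{|\nabla\Phi_T|^2}{\Phi_T^3}. \tag{B.4}$$

Let $\mathsf u$ and $\mathsf v$ be the images at $(i,\tau)$ of the measures $g_T\Phi_T$ and $g_T$ under the integrator. By linearity, and because $\varepsilon\le1$,
$$\mathcal F(\hat p_{i,\tau}\|\hat q_{i,\tau})=\alpha\int\frac{|\nabla\mathsf v-\mathsf v\nabla\log\mathsf u|^2}{\mathsf u+\varepsilon\mathsf v}\ \ge\ \alpha\int\frac{|\nabla_w\mathsf v-\mathsf v\nabla_w\log\mathsf u|^2}{\mathsf u+\mathsf v}. \tag{B.5}$$

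### B.2 The bias of the integrator as a switch

Run the integrator on $E$ with the score $-y$, starting from $N(0,I)$. Let $\Sigma_i$ be the covariance after $i$ steps.

**Lemma B.2.** *For $h\le h_0(T)$ and $1\le i\le N$, we have $c\,ih^2\le\|\Sigma_i-I\|_{\rm F}\le C\,ih^2$.*

*Proof.* The recursion is $\Sigma_{i+1}=M\Sigma_iM^\top+Q_h$, where
$$M=e^{hA}(I-B)=I-hA^\top-\tfrac{h^2}2AA^\top+O(h^3).$$
Expanding $Q_h$ gives
$$\Xi:=MM^\top+Q_h-I=\tfrac{h^2}2(DA+A^\top D)+O(h^3).$$
The leading matrix is nonzero, since $\operatorname{tr}(DA+A^\top D)=\operatorname{tr}D^2>0$. By a Riemann sum approximation,
$$\Sigma_i-I=\sum_{j<i}M^j\,\Xi\,(M^j)^\top=i\,\big(\mathcal S_{t_i}+O(h)\big)\Xi,\qquad\mathcal S_tX:=\int_0^1e^{-rtA^\top}Xe^{-rtA}\,\mathrm dr .$$
The only eigenvalue of $A$ is $1$. So the only eigenvalue of $\mathcal S_t$ is $\int_0^1e^{-2rt}\mathrm dr>0$. By compactness, $\mathcal S_t^{-1}$ is bounded on $[0,T]$. ∎

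**Lemma B.3 (The switch).** *There is $C_0=C_0(T)$ with the following property. Let $(y,w)$ be random, with $y\sim N(0,\Sigma_i)^{\otimes n}$ and $\mathbb E|w|^2=O(S^2)$. Put $\eta=e^{Ck-cn\varrho^2}$.*

1. *If $i=0$, then $\mathbb E|\Phi_T-\pi\circ\ell_0|+\mathbb E|\nabla\Phi_T-\nabla(\pi\circ\ell_0)|\le\eta+o_S(1)$.*
2. *If $ih^2\ge C_0\varrho$, then $\mathbb E|\nabla\log\Phi_{T-t_i}|\le\eta$.*

*Proof.* Let $s=T-t_i$. By (B.2), the coordinates of $y'$ are unconditionally independent centered Gaussians with covariance
$$\Sigma'=I+e^{-sA^\top}(\Sigma_i-I)e^{-sA}.$$
Bernstein's inequality gives $\|\Gamma(y')-\Sigma'\|_{\rm F}<\varrho$ outside an event of probability $Ce^{-cn\varrho^2}$. The integrands defining $\Phi_s$ and $\nabla\Phi_s$ are at most $e^{Ck}$, so this event contributes at most $\eta$.

If $i=0$, then $\Sigma'=I$, and off that event $\chi=1$ near $y'$. Also, by (B.2), $\ell_T(w')$ can be coupled to $\ell_0(w)+\zeta$ with mean error $o_S(1)$. This proves (1).

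If $ih^2\ge C_0\varrho$, Lemma B.2 gives $\|\Sigma'-I\|_{\rm F}\ge3\varrho$. Off that event $\chi=0$ near $y'$. Since $\Phi_s\ge1$, this proves (2). ∎

### B.3 Transfer of the Fisher divergence

For Theorem 4.1, take
$$\varrho=h^2/C_0,\qquad k=\lfloor c_1h^4d\rfloor,\qquad b=a_0^\top Ba_0 ,$$
and apply Proposition 3.1 with these $k$ and $b$. This is allowed because $|b|\le8h$.

By making $c_1=c_1(T)$ small, we can make $n\varrho^2/k$ as large as we wish. So $\eta\le e^{-K_1k}$ for any prescribed constant $K_1$. The hypothesis on $d$ ensures that $k$ is large and that $d,N\le e^{k/2}$.

**Lemma B.4.** *For large $S$, we have $F_0\le\alpha(2J_0+e^{-k})$. Moreover, if $t=t_i+\tau$ with $\tau\ge e^{-k}$ and $\sigma(t)\ge\frac12$, then*
$$\mathcal F(\hat p_{i,\tau}\|\hat q_{i,\tau})\ge\alpha\big(\kappa^{-1}J(\sigma(t))-e^{-k}\big).$$

*Proof.* As $S\to\infty$, the law of $\ell_0(w)$ under $g_T$ becomes uniform modulo the period. The first claim follows from (B.4), Lemma B.3(1) and $|a_0|^2\le2$.

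*Step 1: a model chain.* Consider the integrator with score $(-y,\nabla_w\log\pi(\ell_0(w)))$ at step $0$, and score $(-y,0)$ afterwards. Start it from the measures $g_T\cdot(\pi\circ\ell_0)$ and $g_T$. The two blocks evolve independently, and $y$ has law $N(0,\Sigma_i)^{\otimes n}$ at step $i$.

In the variable $e^{-tA}w$, the second block undergoes one bounded kick and then receives the noise $N(0,G_t)$. The kick acts on $\ell_0$ as $\psi$, and it translates any complementary coordinates by a function of $\ell_0$. By (B.1), these operations send the densities $\pi\circ\ell_0$ and $1$ to $u_{\sigma(t)}\circ\ell_0$ and $v_{\sigma(t)}\circ\ell_0$.

The Gaussian factor in $w$ has log-gradient $O(|w|/S^2)$. It can therefore be moved outside the kick and the convolution at a cost of $o_S(1)$ in the Sobolev norm $\|f\|_{1,1}=\int(|f|+|\nabla f|)$. Up to this error, the two model densities at $(i,\tau)$ are
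$$\bar g\cdot(u_{\sigma(t)}\circ\ell_t)\qquad\text{and}\qquad\bar g\cdot(v_{\sigma(t)}\circ\ell_t). \tag{B.6}$$
Here $\bar g$ is a product Gaussian probability density with $\int|\nabla_w\bar g|=o_S(1)$. Under $\bar g$, the law of $\ell_t(w)$ becomes uniform modulo the period.

*Step 2: comparison with the true chain.* By (B.3) and Lemma B.3, the difference between the true and model scores has integral at most $e^{Ck}\eta+o_S(1)$ under either model measure, at every step. The initial measures differ in $L^1$ by at most the same amount.

A score-free leg of length at least $e^{-k}$ has covariance at least $ce^{-3k}I$. Its transition density has $\|\cdot\|_{1,1}$ norm at most $e^{Ck}$, and is $e^{Ck}$-Lipschitz in that norm as a function of its mean. Replace the kernels one at a time, evaluating each score difference under the model measure. Markov kernels contract $L^1$, so $\mathsf u$ and $\mathsf v$ are within $e^{Ck}\eta+o_S(1)$ of (B.6) in $\|\cdot\|_{1,1}$.

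*Step 3: the Fisher integrand.* Fix $S$ large and put $\eta'=e^{Ck}\eta$. By Markov's inequality, outside a set of $\bar g$-probability $C\sqrt{\eta'}$, the four quantities
$$\mathsf u/\bar g,\qquad\mathsf v/\bar g,\qquad\nabla_w\mathsf u/\bar g,\qquad\nabla_w\mathsf v/\bar g$$
are within $\sqrt{\eta'}$ of $u_{\sigma(t)}\circ\ell_t$, $v_{\sigma(t)}\circ\ell_t$ and their gradients.

The last integrand in (B.5) is nonnegative and homogeneous of degree one in these four quantities. By (3.2), it and its derivatives are at most $e^{Ck}$ near the model values. So its integral is at least
$$|a_t|^2J(\sigma(t))-e^{Ck}\sqrt{\eta'}-o_S(1).$$
Take $K_1$ large and use (B.1). ∎

### B.4 Proof of Theorem 4.1

For (a), take $W$ from Proposition 3.1(a). Since $\sigma(T)=1$, Lemma B.4 and (B.4) give
$$F_N/\alpha\ge\kappa^{-1}(ck+e^{ck}J_0)-e^{-k},\qquad H_0/\alpha\le1,\qquad F_0/\alpha\le2J_0+e^{-k}.$$
After decreasing $c$, these imply $F_N\ge ckH_0+e^{ck}F_0$.

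For (b), take $W$ from Proposition 3.1(b). With $s=T-t$, the critically damped model has $\sigma'(t)=4s^2e^{2s}/\kappa$ and $1-\sigma(t)\ge4s^3/(3\kappa)$. Hence $\sigma'\le C(1-\sigma)^{2/3}$, and
$$\int_{\{t:\ \sigma(t)\ge1-C/k\}}J(\sigma(t))\,\mathrm dt\ \ge\ ck^{2/3}\int_{1-C/k}^1J(\sigma)\,\mathrm d\sigma\ \ge\ ck^{2/3}(1+J_0).$$
By (3.2), the times with $\tau<e^{-k}$ contribute at most $CNke^{-k}$ to the left side. Lemma B.4 now gives
$$\bar F\ge c\,\alpha\, k^{2/3}(1+J_0)\ge ck^{2/3}(H_0+F_0).$$

In both parts $k\asymp h^4d$. The lower bounds are positive, so $\hat p_0\ne q_0$. Finally, $H_0+F_0\le Ck\varepsilon^2$ by (B.3) and (B.4). Using a smaller $\varepsilon$ in the construction makes this as small as required. ∎

### B.5 Proof of Theorem 4.3

Fix a large $k$, and take $W$ from Proposition 3.1 with $b=0$. Choose $\varrho=o(h)$ with $n\varrho^2/\log d\to\infty$. Then $\eta$ is smaller than every power of $1/d$, and $1/h\le\sqrt d$ eventually. Put $i_0=\lceil C_0\varrho/h^2\rceil$, so that $i_0h\to0$. For each $(d,h)$, take $S$ so large that all $o_S(1)$ terms are negligible.

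The model chain now uses the score $(-y,0)$ at every step, and (B.6) still describes it. Introduce a *hybrid* chain that starts from the model initial measures and adds $\nabla\log\Phi_{T-t_i}$ to the model score at the steps $i<i_0$. By (S2) and (B.3), the likelihood ratio of a hybrid path to a model path, given the starting point, has second moment at most $e^{Cki_0h}=1+o(1)$.

It follows that the hybrid and model measures differ by $o(1)$ in $L^1$ at step $i_0$. By any time $t$ with $\sigma(t)\ge\frac12$, the later model steps have convolved $w$ with a Gaussian whose covariance is bounded below. So the difference and its $w$-gradient are both $o(1)$ in $L^1$.

By Cauchy–Schwarz, Lemma B.3(2) also holds under the hybrid measures, with $O(\sqrt\eta)$ in place of $\eta$. For $\tau\ge h/2$, the losses in Step 2 of Lemma B.4 are polynomial in $d$. So the true and hybrid measures differ by $o(1)$ in $\|\cdot\|_{1,1}$.

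Step 3 uses only $w$-gradients. It therefore gives, uniformly for $\tau\ge h/2$ and $\sigma(t)\ge\frac12$,
$$\mathcal F(\hat p_{i,\tau}\|\hat q_{i,\tau})\ge\alpha\big(\kappa^{-1}J(\sigma(t))-o(1)\big).$$
As before, $H_0+F_0\le\alpha(1+2J_0+o(1))$. Since $J$ is continuous, the second halves of the steps carry half of its time integral in the limit. Appendix B.4 now gives $\liminf\mathcal K_{\rm last}\ge ck$, and $\liminf\mathcal K_{\rm avg}\ge ck^{2/3}$ in the critically damped model. Let $k\to\infty$. ∎

## C Proofs for Section 5: the upper bounds

Assume $L\ge1$ and $h\le h_0(L,T)$. The constants $C$ do not depend on $h$. The constants $C_h$, and those hidden in $\lesssim$, may depend on $h$. Put
$$\phi_i=\log q_{t_i},\qquad s_i=\nabla\phi_i,\qquad\omega_i=\sqrt d+|s_i| .$$
The weight $\omega_i$ is $L$-Lipschitz. Since $L\|B\|\le\frac12$, the kick is a diffeomorphism with $\|\nabla\Psi_i-I\|\le\frac12$, and $\frac12\omega_i\le\omega_i\circ\Psi_i\le\frac32\omega_i$.

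### C.1 Pointwise estimates for the twin

**Lemma C.1 (Density).** *We have $|\log\hat q_i-\phi_i|\le C_hd+|s_i|^2$ and $\omega_{i+1}(e^{hA}y)\le C\omega_i(y)$ everywhere.*

*Proof.* Write $G=G_h$ and $\tilde q=(e^{-hA})_\#q_{t_{i+1}}$. Then $q_{t_i}=\tilde q*N(0,G)$ and $\|\nabla^2\log\tilde q\|\le2L$. Fix $y$, and put $p=\nabla\log\tilde q(y)$ and $x=y-Gp$. Expanding $\log\tilde q$ at $y$ and completing the square gives
$$q_{t_i}(x+w)=\tilde q(y)\,e^{p\cdot w-p^\top Gp/2}\,\mathbb Ee^{\mathrm{Rem}(w+G^{1/2}\zeta)},\qquad|\mathrm{Rem}(\theta)|\le L|\theta|^2 .$$
The logarithm of the last expectation is $O(d+|w|^2)$. As a function of $w$, it has Hessian bounded by $L$, because $\phi_i$ does. Taylor's formula at distance $\sqrt d$ bounds its gradient:
$$|s_i(x+w)-p|\le C(\sqrt d+|w|). \tag{C.1}$$
Taking $w=Gp$ proves the second claim.

Let $e=Gp-Bs_i(x+w)$. The density of $(e^{-hA})_\#\hat q_{i+1}$ at $y$ is the integral of $\hat q_i(x+w)$ against the $N(0,G)$ density at $w-e$. Hence, with $w=Gp+G^{1/2}\zeta$,
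$$\frac{\hat q_{i+1}}{q_{t_{i+1}}}(e^{hA}y)=\mathbb E\exp\Big\{\log\frac{\hat q_i}{q_{t_i}}(x+w)+\langle w,e\rangle_G-\tfrac12|e|_G^2+O(d+|w|^2)\Big\}. \tag{C.2}$$

Put $a=\sqrt d+\sqrt h|p|+|\zeta|$. Then $|w|_G\le2a$ and $|w|\le4\sqrt h\,a$. By (S2) and (C.1), $|e|_G\le C(ha+\sqrt{hd})$. So the last three terms in (C.2) total $O(d+h^2|p|^2+h|\zeta|^2)$. Also, by (C.1) and Young's inequality,
$$|s_i(x+w)|^2\le(1+Ch)|p|^2+C(d/h+|\zeta|^2).$$

Suppose $|\log\hat q_i-\phi_i|\le C_hd+\epsilon_i|s_i|^2$ with $C(\epsilon_i+h)\le\frac14$. Then the terms in $|\zeta|^2$ change (C.2) by a factor $e^{O(d)}$. Since $|p|\le(1+Ch)|s_{i+1}(e^{hA}y)|$, the same bound holds at step $i+1$, with a larger $C_h$ and
$$\epsilon_{i+1}=(1+Ch)\epsilon_i+Ch^2 .$$
Starting from $\epsilon_0=0$, we get $\epsilon_i\le he^{CT}$ for all $i\le N$. For small $h$ this closes the induction. ∎

**Lemma C.2 (Score).** *Let $0\le i<N$, $\nu_i=(\Psi_i)_\#\hat q_i$, $Y\sim\nu_i$ and $X=Y+G_\tau^{1/2}\zeta$. Let $\mu_{i,\tau}$ be the density of $X$. Uniformly in $\tau\in[0,h]$,*
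$$|\nabla\log\nu_i|\lesssim\omega_i,\qquad\mathbb E[\omega_i(Y)^2\mid X]\lesssim\omega_i(X)^2,\qquad|\nabla\log\mu_{i,\tau}|\lesssim\omega_i .$$

*Proof.* By Lemma C.1, the function $f=\log\hat q_i$ satisfies
$$|f(x+\theta)-f(x)|\le C_h\,\omega_i(x)^2+C|\theta|^2. \tag{C.3}$$
For $i\ge1$, (S1) gives $\nabla^2f\succeq-Q_h^{-1}$. Take $\theta$ of length $\omega_i(x)$ in the direction of $\nabla f(x)$. This yields $|\nabla\log\hat q_i|\lesssim\omega_i$, which is trivial for $i=0$.

Next, $\log\nu_i\circ\Psi_i=\log\hat q_i-\log\det\nabla\Psi_i$. For a unit vector $\theta$,
$$|\partial_\theta\log\det\nabla\Psi_i|\le C\sqrt d\,\|\partial_\theta\nabla^2\phi_i\|_{\rm F}.$$
In the representation $q_{t_i}=\tilde q*N(0,G_h)$, the posterior is strongly log-concave with parameter $(4h)^{-1}-2L\ge1$. Let $U$ be $G_h^{-1}$ times the centered posterior variable, so that $\nabla^3\phi_i=\mathbb E\,U^{\otimes3}$. For a symmetric matrix $M$, Brascamp–Lieb gives
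$$|\operatorname{tr}(M\,\partial_\theta\nabla^2\phi_i)|=|\operatorname{Cov}(\theta\cdot U,\ U^\top MU)|\le C_h\|M\|_{\rm F}.$$
Hence $\|\partial_\theta\nabla^2\phi_i\|_{\rm F}\le C_h$, and the first claim follows.

Since $|\log\det\nabla\Psi_i|\le Cd$, the bound (C.3) also holds for $\log\nu_i$. Given $X=x$, the law of $\zeta$ is thus a standard Gaussian reweighted by a factor between $\exp\{\pm(C_h\omega_i(x)^2+|\zeta|^2/8)\}$. Here we use that $C$ in (C.3) does not depend on $h$. It follows that
$$\mathbb E[e^{|\zeta|^2/8}\mid x]\le e^{C_h\omega_i(x)^2}.$$
Jensen's inequality gives $\mathbb E[|\zeta|^2\mid x]\lesssim\omega_i(x)^2$, which proves the second claim. The third follows from $\nabla\log\mu_{i,\tau}(x)=\mathbb E[\nabla\log\nu_i(Y)\mid x]$. ∎

### C.2 The bound at each time and the tail estimate

Let $f_0=\hat p_0/q_0$. Let $f$ be the density ratio of the sampler to the twin in the variable $X$ of Lemma C.2. Write
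$$\mathcal G(f)=|\nabla f|^2/f,\qquad\mathcal H(f)=(\sqrt f-1)^2 .$$
Then $\mathbb E_{q_0}\mathcal G(f_0)=F_0$ and $\mathbb E_{q_0}\mathcal H(f_0)\le H_0$. Since $X$ differs from the state at $(i,\tau)$ only by the linear map $e^{\tau A}$, we have $\mathcal F(\hat p_{i,\tau}\|\hat q_{i,\tau})\le\mathbb E\,\mathcal G(f)(X)$.

**Lemma C.3 (Hardy inequality).** *We have*
$$\mathbb E_{q_0}\big[\mathcal H(f_0)\,|s_0|^2\,\mathbf 1\{|s_0|\ge\sqrt{8Ld}+1\}\big]\le4F_0+16L^2H_0 .$$

*Proof.* For compactly supported $\varphi$, integration by parts gives $\int q_0\varphi^2|s_0|^2=-\int q_0\operatorname{div}(\varphi^2s_0)$. Since $|\operatorname{div}s_0|\le2Ld$, Young's inequality yields
$$\int q_0\varphi^2|s_0|^2\le4Ld\int q_0\varphi^2+4\int q_0|\nabla\varphi|^2 .$$
By cutoff and Fatou's lemma, this extends to
$$\varphi=(\sqrt{f_0}-1)\min\{1,(|s_0|-\sqrt{8Ld})_+\}.$$
On the support of this function $4Ld\le|s_0|^2/2$. So the left side is at most $8\int q_0|\nabla\varphi|^2\le4F_0+16L^2H_0$. ∎

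**Lemma C.4.** *There is $K_h$, independent of $d$, such that uniformly in $i$ and $\tau$,*
$$\mathbb E\,\mathcal G(f)(X)\lesssim dH_0+F_0,\qquad\mathbb E\big[\mathcal G(f)(X)\,\mathbf 1\{\omega_i(X)^2>K_hd\}\big]\lesssim H_0+F_0 .$$

*Proof.* Kicks and linear maps transport the density ratio, and they change $\mathcal G$ by a bounded factor. For a noise step, let $f^+$ be the ratio in the variable $Y$, and put $U=\nabla\log\nu_i(Y)$. Then
$$f(x)=\mathbb E[f^+\mid x],\qquad\nabla f(x)=\mathbb E[\nabla f^+\mid x]+\operatorname{Cov}(f^+,U\mid x).$$
Write $f^+-f=(\sqrt{f^+}+\sqrt f)(\sqrt{f^+}-\sqrt f)$. Cauchy–Schwarz gives
$$|\operatorname{Cov}(f^+,U\mid x)|^2\le4f(x)\,\mathbb E\big[(\sqrt{f^+}-\sqrt f)^2\,|U-\mathbb E[U\mid x]|^2\mid x\big].$$
By convexity, $\mathcal H(f)(x)\le\mathbb E[\mathcal H(f^+)\mid x]$. Together with Lemma C.2, this yields
$$\mathcal G(f)(x)\lesssim\mathbb E\big[\mathcal G(f^+)+\mathcal H(f^+)\big(\omega_i(Y)^2+\omega_i(x)^2\big)\mid x\big]. \tag{C.4}$$

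Realize the twin from $Z_0\sim q_0$ and an independent standard Gaussian vector $\xi$, of dimension at most $2Nd$, that collects its noise variables. Put
$$R^2=d+|s_0(Z_0)|^2+|\xi|^2 .$$
By Lemma C.1 and the Lipschitz bounds, every weight $\omega_j$ along the path is at most $C_hR$. By convexity and the Markov property, $\mathcal H$ at any stage is at most the conditional expectation of $\mathcal H(f_0)(Z_0)$ given that stage and all later ones. Iterating (C.4) therefore gives
$$\mathcal G(f)(X)\lesssim\mathbb E\big[\mathcal G(f_0)(Z_0)+\mathcal H(f_0)(Z_0)\,R^2\mid X\big]. \tag{C.5}$$

Let $K_2=10N+18L$. Then
$$R^2\,\mathbf 1\{R^2>3K_2d\}\le3|s_0|^2\,\mathbf 1\{|s_0|^2>K_2d\}+3|\xi|^2\,\mathbf 1\{|\xi|^2>K_2d\}.$$
The last term is independent of $Z_0$ and has bounded mean. With Lemma C.3, we obtain
$$\mathbb E\big[\mathcal H(f_0)\,R^2\,\mathbf 1\{R^2>3K_2d\}\big]\lesssim H_0+F_0 .$$
The complementary event contributes at most $3K_2dH_0$, so (C.5) proves the first claim. For the second, choose $K_h$ so large that $\omega_i(X)^2>K_hd$ forces $R^2>3K_2d$. ∎

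### C.3 Proof of Theorem 5.1

The first bound is contained in Lemma C.4. For the second, set $\delta=hd^{-1/3}$. Fix $i$ and $\tau\in[\delta,h]$, and write $H(\tau)=\mathrm{KL}(\hat p_{i,\tau}\|\hat q_{i,\tau})$.

Decompose $X=X'+N(0,\Sigma)$, where $X'$ is the corresponding variable at $\tau-\delta$ and $\Sigma=G_\tau-G_{\tau-\delta}\succeq c\delta^3I$. Under either the sampler or the twin, the score of $X$ at $x$ is the posterior mean of $U=\Sigma^{-1}(X'-x)$. Under the twin,
$$\log\mathbb E[e^{\theta\cdot U}\mid x]=\log\frac{\mu_{i,\tau}(x+\theta)}{\mu_{i,\tau}(x)}+\tfrac12\theta^\top\Sigma^{-1}\theta .$$

Suppose $\omega_i(x)^2\le K_hd$. By Lemma C.2, the centered variable $\bar U=U-\mathbb E[U\mid x]$ satisfies
$$\log\mathbb E[e^{\theta\cdot\bar U}\mid x]\le C_h\big(\sqrt d\,|\theta|+\delta^{-3}|\theta|^2\big)\le1+C_hd\,|\theta|^2 .$$
So every one-dimensional projection of $\bar U$ has Gaussian tails at scale $\sqrt{C_hd}$. As $\bar U$ is centered, the additive $1$ can be removed by enlarging $C_h$.

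Let $\mathrm{KL}_x$ be the divergence of the sampler's posterior law of $X'$ from that of the twin. The Gibbs variational inequality, used as in Bobkov and Götze (1999), gives
$$\theta\cdot\nabla\log f(x)\le\mathrm{KL}_x+C_hd\,|\theta|^2\qquad\text{for all }\theta .$$
Optimizing over $\theta$ shows that $|\nabla\log f(x)|^2\lesssim d\,\mathrm{KL}_x$.

By the chain rule for KL, the mean of $\mathrm{KL}_x$ under the sampler is $H(\tau-\delta)-H(\tau)$. Adding the tail estimate of Lemma C.4,
$$\mathcal F(\hat p_{i,\tau}\|\hat q_{i,\tau})\lesssim d\,\big(H(\tau-\delta)-H(\tau)\big)+H_0+F_0 .$$
Data processing gives $0\le H\le H_0$, so the difference $H(\tau-\delta)-H(\tau)$ has integral at most $\delta H_0$ over $[\delta,h]$. On $[0,\delta]$ we use the first bound of the theorem. Altogether,
$$\int_0^h\mathcal F(\hat p_{i,\tau}\|\hat q_{i,\tau})\,\mathrm d\tau\lesssim d\delta H_0+h(H_0+F_0)\lesssim h\,(d^{2/3}H_0+F_0).$$
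Sum over $i$ and divide by $T$. ∎
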